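# What a Good Posterior Costs Its Mode: Exact Limits for the Spike-and-Slab LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spike-and-Slab LASSO asks one prior to supply both a sparse posterior mode and a well-concentrated posterior. We ask how well any prior can do the two jobs at once. We show that posterior concentration forces the mode to overlook detectable signals, and we compute the resulting loss exactly. With $p$ predictors, $q$ of them active, and a nearly isometric design, the minimax squared error is $2q\log(p/q)$. Among all self-adaptive penalties whose posterior adapts to unknown sparsity, the best worst-case loss of the mode is $2q\log(p/q)+q\log p$. Even when $q$ is known, it is $3q\log(p/q)$. Among all mixtures of i.i.d. symmetric unimodal priors with an adaptive posterior, it is $\max\{2q\log(p/q),\,q\log p\}$. Thus, in neither family can the mode and the posterior both be adaptively rate-minimax. Spike-and-Slab LASSO priors come arbitrarily close to each of these bounds, also when $p>n$.

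**Keywords:** High-dimensional Regression; Minimax Constant; Non-separable Penalty; Posterior Concentration; Posterior Mode; Spike-and-Slab LASSO.

## 1 Introduction

A posterior mode responds to the height of the prior density, while posterior probabilities respond to its mass. In high dimensions these can point to different answers. This paper measures the conflict for the priors used in sparse regression.

Consider the linear model
$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),\qquad \|\beta_0\|_0\le q, \tag{1.1}$$
where $X$ is a fixed $n\times p$ matrix. We scale its columns so that $\|X_j\|=1$. Under the convention $\|X_j\|^2=n$, the squared errors below should be divided by $n$. A prior density $\pi$ induces the penalty $J(\beta)=\log[\pi(0)/\pi(\beta)]$, the posterior $\Pi(\cdot\mid Y)$, and the global mode
$$\widehat\beta\in\arg\min_\beta\left\{\tfrac12\|Y-X\beta\|^2+J(\beta)\right\}. \tag{1.2}$$

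Castillo et al. (2015) showed that a Laplace prior tuned to give a good mode has a poor posterior. Ročková (2018) and Ročková and George (2018) overcame this with the Spike-and-Slab LASSO (*SSL*) prior
$$\pi(\beta)=\int\prod_{j=1}^p g_{\theta,\lambda_0}(\beta_j)\,\mathrm d\pi(\theta),\qquad g_{\theta,\lambda_0}(x)=\theta\frac{\lambda_1}{2}e^{-\lambda_1|x|}+(1-\theta)\frac{\lambda_0}{2}e^{-\lambda_0|x|}. \tag{1.3}$$
In regression, Ročková and George obtained the near-minimax rate $q\log p$ for the mode and, with $\theta$ fixed, for the posterior. They anticipated that adapting $\lambda_0$ along with $\theta$ would sharpen the rate of the mode.

Each target is within reach on its own. Adaptive thresholding and SLOPE attain the minimax loss $2q\log(p/q)$ (Abramovich et al., 2006; Su and Candès, 2016). For normal means, posteriors adapt at the minimax rate (Ročková, 2018) and can approach the minimax constant (Song, 2020). This leaves a natural question: *how good can the mode be, given that the posterior under the same prior is good?*

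The earlier negative results that we know concern the posterior under particular kinds of priors (Castillo et al., 2015; Bhattacharya et al., 2016; van der Pas et al., 2016; Castillo and Mismer, 2018). The theory of *SSL* modes provides upper bounds (Ročková and George, 2016; see Bai et al., 2021, for a review). We know of no earlier lower bound on the mode that follows from concentration of the posterior over a general family of priors. Our contributions are as follows.

1. We prove two non-asymptotic inequalities that turn posterior concentration into a lower bound on the penalty. They hold for every design. One covers *self-adaptive* penalties, including (1.3) with any $\pi(\theta)$. The other covers *hierarchical* priors, including (1.3) with a hyperprior on all of $(\theta,\lambda_0,\lambda_1)$.

2. We deduce the lower bounds in Table 1. In particular, adapting $\lambda_0$ cannot improve the rate $q\log p$ of the mode without giving up adaptive posterior concentration.

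3. We construct *SSL* priors that attain every entry of Table 1, up to a factor arbitrarily close to one.

| The posterior is rate-optimal | Self-adaptive penalties | Hierarchical priors |
|---|---|---|
| at sparsity $q$, in the 2-norm | $3q\log(p/q)$ | $2q\log(p/q)$ |
| at sparsity $q$, in the 1-norm | $4q\log(p/q)$ | $2q\log(p/q)$ |
| at all sparsities up to $q$, in the 2-norm | $2q\log(p/q)+q\log p$ | $\max\{2q\log(p/q),\,q\log p\}$ |
| at all sparsities up to $q$, in the 1-norm | $2q\log(p/q)+2q\log p$ | $2q\log p$ |

*Table 1: The best worst-case value of $\|\widehat\beta-\beta_0\|^2$, to first order.*

Section 2 introduces the two families and the benchmarks. Section 3 develops the lower bounds, and Section 4 the matching *SSL* priors. Section 5 is a discussion. Longer proofs are in the Appendix.

## 2 Two Families of Penalties

### 2.1 Self-adaptive and Hierarchical Priors

Ročková and George (2018) single out two virtues of their non-separable penalty. A coefficient is shrunk less when it is large, and it is shrunk less when the other coefficients are large. We take these properties as a definition. Write $e_j$ for the canonical vectors and $1_k=e_1+\dots+e_k$.

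**Definition 2.1.** *A prior is* self-adaptive *if $J$ is continuous, invariant under permutations and sign changes, and satisfies*
$$J(x+te_j)-J(x)\ \ge\ J(y+te_j)-J(y)\ \ge\ 0 \tag{2.1}$$
*for all $j$, all $t>0$ and all $0\le x\le y$ (coordinatewise). The prior may be improper, provided that the posterior is proper.*

In optimization, (2.1) is known as the diminishing returns property (Bian et al., 2017). It makes $J$ concave in each $|\beta_j|$. It also makes $k\mapsto J(1_k)$ concave, so that $J(1_k)/k$ is non-increasing. The family contains the LASSO, SCAD, MCP, bridge and logarithmic penalties, and also the following.

**Lemma 2.1.** *The prior (1.3) is self-adaptive for all $\lambda_0\ge\lambda_1>0$ and every $\pi(\theta)$.*

*Proof.* Since $g_{\theta,\lambda_0}$ is linear in $\theta$, the conditional density of $\beta_j$ given the other coordinates is $g_{\theta_j,\lambda_0}$, where $\theta_j=\mathsf E(\theta\mid\beta_{\setminus j})$. As observed by Ročková and George (2018), this yields
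$$\frac{\partial J}{\partial|\beta_j|}=\lambda_1p^\star+\lambda_0(1-p^\star),\qquad p^\star=\frac{\theta_j\lambda_1e^{-\lambda_1|\beta_j|}}{2g_{\theta_j,\lambda_0}(\beta_j)}.$$
The weight $p^\star$ is non-decreasing in $|\beta_j|$ and in $\theta_j$. The densities $g_{\theta,\lambda_0}(x)$ have monotone likelihood ratio in $(\theta,|x|)$, so $\theta_j$ is non-decreasing in every other $|\beta_k|$. The derivative is therefore positive and non-increasing in the modulus of every coordinate. □

The second family places no restriction on how the hyperparameters interact.

**Definition 2.2.** *A prior is* hierarchical *if $\pi(\beta)=\int\prod_jg_\tau(\beta_j)\,\mathrm dH(\tau)$ and $\pi(0)<\infty$, where $H$ is a probability measure and each $g_\tau$ is an even probability density that is non-increasing on $[0,\infty)$.*

The index $\tau$ may be infinite-dimensional. When $\pi(0)=\infty$, as for the horseshoe, the origin is a global mode for all data, so there is nothing to study. Some shape restriction is unavoidable, because altering a density on a null set can change the mode without changing the posterior.

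### 2.2 Design and Benchmarks

Limits are taken as $p\to\infty$, with $n$, $q\ge1$, $X$ and $\pi$ depending on $p$. To discuss exact constants, we assume
$$q/p\to0\qquad\text{and}\qquad \delta\equiv\max_{|T|\le 2q}\|X_T'X_T-I\|_{\rm op}\to0. \tag{D}$$
The condition on $\delta$ holds for $X=I_p$. It holds in probability for Gaussian designs with normalized columns when $q\log(p/q)/n\to0$ (Baraniuk et al., 2008).

**Definition 2.3.** *An estimator has* loss at least $b$ *if, for every $\gamma>0$,*
$$\sup_{\|\beta_0\|_0\le q}\mathsf P_{\beta_0}\big(\|\widehat\beta-\beta_0\|^2\ge(1-\gamma)b\big)\to1.$$
*It has* loss at most $b$ *if, for every $\gamma>0$,*
$$\sup_{\|\beta_0\|_0\le q}\mathsf P_{\beta_0}\big(\|\widehat\beta-\beta_0\|^2>(1+\gamma)b\big)\to0.$$

The next benchmark is due to Donoho et al. (1992) for normal means and to Su and Candès (2016) for Gaussian designs. We include a proof under (D).

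**Lemma 2.2.** *Under (D), every estimator has loss at least $2q\log(p/q)$.*

*Proof.* Appendix 6.1.

We measure posterior concentration in the $r$-norm, for a fixed $r\in[1,2]$.

**Definition 2.4.** *The posterior is* optimal at level $m$ *if, for some constant $M$,*
$$\sup_{\|\beta_0\|_0\le m}\mathsf E_{\beta_0}\Pi\big(\|\beta-\beta_0\|_r^r>M\,m\log^{r/2}(p/m)\mid Y\big)\to0 .$$

## 3 The Price of Concentration

An informal calculation shows what to expect. Take (1.3) with $X=I_p$, $\lambda_1=1$, a large $\lambda_0$ and a fixed $\theta$. The posterior favors the slab once $Y_j^2/2$ exceeds about $\log(1/\theta)$. The mode must also overcome the height of the spike, and it stays at zero until $Y_j^2/2$ exceeds about $\log(1/\theta)+\log\lambda_0$. We cannot make $\lambda_0$ small, since the null coordinates contribute about $2p/\lambda_0^2$ to the squared radius of the posterior.

We now show that no prior in either family escapes this effect. Our only assumption on the posterior concerns pure noise:
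$$\mathsf E_0\,\Pi(\|\beta\|_r^r\le\rho\mid Y)\ge\tfrac12,\qquad 0<\rho\le p. \tag{3.1}$$
The quantity $w=(\rho/p)^{1/r}$ will play the role of the spike width $1/\lambda_0$.

### 3.1 From the Posterior to the Penalty

Both lemmas in this subsection hold for every $X$ with unit columns.

**Lemma 3.1.** *Let the prior be self-adaptive and let $w\le1/8$. For every $Y$ and every integer $k$ with $16\rho\le k\le p/2$,*
$$\Pi(\|\beta\|_r^r\le\rho\mid Y)\le e^{J(1_k)}\left(\frac{106\,k\,w}{p}\right)^k. \tag{3.2}$$

*Proof.* Let $B=\{\|\beta\|_r^r\le\rho\}$. For $|T|=k$, define
$$B_T=\{\|\beta_{T^c}\|_r^r\le\rho,\ |\beta_j|\le2w\text{ on }T\},\qquad A_T=\{\|\beta_{T^c}\|_r^r\le\rho,\ \tfrac14\le|\beta_j|\le1\text{ on }T\}.$$
A point of $B$ has at least $p/2$ coordinates of modulus at most $2w$. It thus lies in at least $(p/2k)^k$ of the sets $B_T$. A point of any $A_T$ has at most $k+4^r\rho\le2k$ coordinates of modulus at least $1/4$. It thus lies in at most $4^k$ of the sets $A_T$.

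Fix $\beta\in B_T$. Let $\xi$ be supported on $T$, with independent coordinates uniform on $\{1/2\le|x|\le3/4\}$. Then $\beta+\xi\in A_T$, and (2.1) gives
$$J(\beta+\xi)\le J(\beta_{T^c})+J(1_k)\le J(\beta)+J(1_k).$$
Moreover, $\mathsf E\|Y-X(\beta+\xi)\|^2\le\|Y-X\beta\|^2+k$. By Jensen's inequality, the posterior density satisfies
$$\mathsf E\,\pi(\beta+\xi\mid Y)\ge e^{-J(1_k)-k/2}\,\pi(\beta\mid Y).$$
The density of $\xi_T$ is at most $2^k$. For fixed $\beta_{T^c}$, the section of $B_T$ has volume $(4w)^k$. Integrating the last display over $B_T$ therefore gives
$$\Pi(B_T\mid Y)\le e^{J(1_k)+k/2}(8w)^k\,\Pi(A_T\mid Y).$$
Now sum over $T$, and use the two counts together with $64\sqrt e<106$. □

The factor $k/p$ in (3.2) is the usual multiplicity charge, and $w$ is the charge for a narrow posterior. A self-adaptive penalty must pay both. A hierarchical penalty must pay at least the second.

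**Lemma 3.2.** *If a hierarchical prior satisfies (3.1), then*
$$J(\beta)\ge\sum_{j=1}^p\log_+\frac{\min(|\beta_j|,1)}{7w}\qquad\text{for all }\beta. \tag{3.3}$$

*Proof.* Let $0<t\le1$. Jensen's inequality on the cube $[-t,t]^p$ gives, for every $Y$,
$$\int e^{Y'X\beta-\|X\beta\|^2/2}\pi(\beta)\,\mathrm d\beta\ge\pi(t1_p)(2t)^pe^{-p/6}.$$
The ball in (3.1) lies inside $\{\|\beta\|_1\le pw\}$, which has volume at most $(2ew)^p$. Under $\beta_0=0$ the likelihood ratio has mean one, so the same integral over the ball has mean at most $\pi(0)(2ew)^p$. Hence $1/2\le e^{J(t1_p)}(e^{7/6}w/t)^p$, and so $J(t1_p)\ge p\log[t/(7w)]$.

Hölder's inequality with respect to $H$ gives $\pi(\beta)\le\prod_j\pi(|\beta_j|1_p)^{1/p}$. The claim follows because $t\mapsto J(t1_p)$ is non-negative and non-decreasing. □

### 3.2 The Global Mode

Our lower bounds apply to every estimator whose posterior density is at least that of the origin, that is,
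$$J(\widehat\beta)\le Y'X\widehat\beta-\tfrac12\|X\widehat\beta\|^2. \tag{3.4}$$
This covers the global mode and the output of any ascent algorithm started at zero. Such an estimator need not be exactly sparse, so we measure its size by
$$N(\beta)=\sum_{j=1}^p\min(|\beta_j|,1).$$

**Lemma 3.3.** *Assume (D), and let $L\ge(1+c)\log(p/q)$ for a constant $c>0$. Suppose that $J\ge0$ has the following properties.*

*(i) For each fixed $K$, we have $J(\beta)\ge(1-o(1))kL$, uniformly over $k\le Kq$ and over $\beta$ with at least $k$ coordinates of modulus one or more.*

*(ii) For some constant $C_0$ and all $\beta$, we have $L\,N(\beta)\le C_0[J(\beta)+qL]$.*

*Then every estimator satisfying (3.4) has loss at least $2qL$.*

*Proof.* Appendix 6.2.

The proof shows that when the $q$ signals have size just below $\sqrt{2L}$, nearly all of them are missed.

**Theorem 3.1.** *Assume (D) and (3.1), and let $\widehat\beta$ satisfy (3.4).*

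*(a) Under a self-adaptive prior, $\widehat\beta$ has loss at least*
$$2q\left[\log\frac{p}{q\vee\rho}+\frac1r\log\frac p\rho\right].$$

*(b) Under a hierarchical prior, $\widehat\beta$ has loss at least*
$$2q\max\left\{\log\frac pq,\ \frac1r\log\frac p\rho\right\}.$$

*Proof.* Put $L=\log[p/(q\vee\rho)]+\log(1/w)$ in case (a), and $L=\log(1/w)$ in case (b). Passing to subsequences, we may assume that $L/\log(p/q)$ has a limit in $[0,\infty]$. If the limit is at most one, Lemma 2.2 applies. Otherwise $L\to\infty$, and $w\to0$ because $L\le3\log(1/w)$. It remains to verify (i) and (ii).

(a) By (3.1), the left side of (3.2) is at least $1/2$ for some $Y$. Hence
$$J(1_k)\ge k\log\frac{p}{212\,kw},\qquad 16\rho\le k\le p/2 .$$
Take $k=\lceil Kq\vee16\rho\rceil$. Since $J$ is monotone and $J(1_k)/k$ is non-increasing, this gives (i).

Taking $k=\lfloor p/2\rfloor$ gives $J(1_p)\ge pL/7$ for large $p$. Let $Z$ have independent Bernoulli coordinates with means $\min(|\beta_j|,1)$. Monotonicity and concavity in each coordinate give
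$$J(\beta)\ge\mathsf EJ(Z)\ge\mathsf E\|Z\|_0\,J(1_p)/p\ge L\,N(\beta)/7,$$
which is (ii).

(b) Property (i) is immediate from (3.3). The coordinates with $|\beta_j|\le q/p$ contribute at most $q$ in total to $N(\beta)$. Every other coordinate contributes at most one to $N(\beta)$, and at least $L-\log(7p/q)$ to the right side of (3.3). The latter amount is at least a constant multiple of $L$, which gives (ii). □

**Corollary 3.1.** *Assume (D), and suppose that the posterior is optimal at some level $m$ with $1\le m\le q$. Then the global mode has loss at least*
$$2q\left[\log\frac pq+\frac1r\log\frac pm\right]\qquad\text{or}\qquad 2q\max\left\{\log\frac pq,\ \frac1r\log\frac pm\right\}, \tag{3.5}$$
*for a self-adaptive or a hierarchical prior, respectively.*

*Proof.* Take $\rho=Mm\log^{r/2}(p/m)$. Then $\log(p/\rho)\sim\log(p/m)\ge\log(p/q)$. □

Any radius $\rho=p^{o(1)}$ gives the term $(2/r)\,q\log p$. Settling for concentration within logarithmic factors therefore does not remove it. We record two further consequences.

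**Corollary 3.2.** *Assume (D), and let $r=2$.*

*(a) If the mode under a self-adaptive prior has loss at most $2q\log(p/q)$, then (3.1) requires $\rho\ge p\,(q/p)^{2/3+o(1)}$.*

*(b) Let $\log(p/q)=o(\log p)$. Suppose that a prior from either family has a posterior that is optimal at levels $1$ and $q$. Then, along some sequence of $q$-sparse $\beta_0$, the posterior concentrates on a ball of squared radius $o(q\log p)$, while*
$$\mathsf E_{\beta_0}\Pi\big(\|\beta-\widehat\beta\|^2\ge\tfrac12q\log p\mid Y\big)\to1 .$$

*Proof.* In (a), the bracket in Theorem 3.1(a) must be at most $(1+o(1))\log(p/q)$. This forces $\rho>q$, and then $\frac32\log(p/\rho)\le(1+o(1))\log(p/q)$. Part (b) follows from Corollary 3.1 with $m=1$ and the triangle inequality. □

By (a), an exactly minimax mode costs a squared posterior radius of about $q^{2/3}p^{1/3}$ or more. Part (b) reverses the familiar defect of the Bayesian LASSO: the posterior is in the right place, and the mode lies far outside its bulk. This regime is compatible with $p>n$, for example with $q\sim p/\log^2p$ and $n\sim p/\log p$.

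## 4 The Spike-and-Slab LASSO Attains the Bounds

### 4.1 Two Priors

Fix $\eta\in(0,1]$. Let $m\ge1$ be the smallest level at which the posterior is required to be optimal, so that $m=1$ corresponds to full adaptation. Set
$$\lambda_1=1,\qquad\lambda=(p/m)^{1/r},\qquad U\sim\mathcal B(1,p).$$
The first prior is (1.3) with $\lambda_0=\lambda$ and $\theta=U^{1+\eta}$:
$$\pi_A(\beta)=\mathsf E\prod_{j}g_{U^{1+\eta},\,\lambda}(\beta_j). \tag{4.1}$$
It is self-adaptive by Lemma 2.1. The limiting case $\eta=0$ is the hyperprior recommended by Ročková and George (2018). A power of a $\mathcal B(1,p)$ variable was used for a global scale parameter by Song (2020).

The second prior also randomizes the spike penalty. With $\kappa=6\max\{\lambda,U^{-(1+\eta)}\}$, let
$$\pi_B(\beta)\propto\pi_A(\beta)+\mathsf E\left[\Big(\frac{2\lambda}{1+\kappa}\Big)^p\prod_jg_{1/2,\,\kappa}(\beta_j)\right]. \tag{4.2}$$
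This is a hierarchical *SSL* prior with a hyperprior on $(\theta,\lambda_0)$. Its second component has mass at most $3^{-p}$, yet it is as tall as $\pi_A$ at the origin. It can therefore move the mode without harming concentration.

Neither prior involves $q$. Their effective charges per coefficient, at model size $x$, are
$$\Lambda_A(x)=(1+\eta)\log\frac px+\log\lambda,\qquad\Lambda_B(x)=\max\Big\{(1+\eta)\log\frac px,\ \log\lambda\Big\}.$$
Below, $(\pi,\Lambda)$ stands for either $(\pi_A,\Lambda_A)$ or $(\pi_B,\Lambda_B)$.

**Lemma 4.1.** *Let $m\le q=o(p)$. Write $J(\beta)=\|\beta\|_1+Q(\beta)$ and $N=N(\beta)$. For an absolute constant $C$ and all large $p$,*
$$Q(\beta)\ge N\Lambda(N\vee q)-C(N+1)\qquad\text{for all }\beta, \tag{4.3}$$
$$Q(\beta)\le\|\beta\|_0\,\Lambda(q)+Cq\qquad\text{if }\|\beta\|_0\le q. \tag{4.4}$$

*Proof.* Appendix 6.3.1.

### 4.2 The Global Mode and the Entire Posterior

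**Theorem 4.1.** *Assume (D) and $m\le q$. Under either prior, the global mode has loss at most $2q\Lambda(q)$.*

*Proof.* Appendix 6.3.2.

The spike in (4.1) is much wider than the one in the concentration theorem of Ročková and George (2018). For $r=2$, its penalty is at most $\sqrt p$. The spike coordinates then make a visible contribution to the fit, and concentration needs a separate argument.

**Theorem 4.2.** *Assume (D) and $m\le q$. Under either prior, the posterior is optimal at level $q$, with $M$ depending only on $\eta$.*

*Proof.* Appendix 6.3.3.

Neither theorem restricts the size of the nonzero coefficients. Condition (D) passes to smaller values of $q$, so the posterior is optimal at every level between $m$ and $q$. Finally, $2q\Lambda_A(q)$ and $2q\Lambda_B(q)$ are within a factor $1+\eta$ of the two bounds in (3.5). Those bounds are therefore the exact infima over their families. Taking $m\in\{1,q\}$ and $r\in\{1,2\}$ gives Table 1.

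## 5 Discussion

A mode whose posterior concentrates faces two charges per coefficient: $\log(p/q)$ for multiplicity and $r^{-1}\log(p/m)$ for the narrowness of the posterior. Self-adaptive penalties pay their sum, and a prior on $\theta$ alone already makes the *SSL* essentially the best member of that family. A prior on $\lambda_0$ can reduce the sum to the maximum. No further layer of hierarchy can improve on this.

This settles what adapting $\lambda_0$ can achieve when adaptive posterior concentration is retained. In the 2-norm, the mode can approach the minimax constant exactly when $q\le p^{1/2+o(1)}$, and its rate is never better than $q\log p$. Our results do not preclude a better mode from a prior whose posterior is not meant to be used. They suggest tuning $\lambda_0$ separately for point estimation and for posterior inference.

The prior $\pi_B$ is a device for proving sharpness, and we do not propose it for practice. The upper bounds concern the global mode and do not address its computation. Lemmas 3.1 and 3.2 hold for all designs, but the exact constants rely on (D). Their counterparts under strong collinearity remain open.

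## 6 Appendix

Throughout, $\ell=\log(p/q)$, $s=q\ell$, $\zeta=X'\varepsilon$ and $\Theta=\beta-\beta_0$. The set $S$ has size $q$ and contains the support of $\beta_0$. Statements hold for large $p$, and $o(\cdot)$ terms are uniform in $\beta_0$. Define
$$[x]=\|x\|+\|x\|_1/\sqrt q,\qquad\|z\|_{(q)}=\max_{|T|=q}\|z_T\|.$$
Sort the coordinates of $x$ by modulus and cut them into blocks of size $q$, as in Candès et al. (2006). The Euclidean norms of the blocks sum to at most $[x]$. Consequently,
$$|x'(X'X-I)y|\le\delta[x][y],\qquad|z'x|\le\|z\|_{(q)}[x]. \tag{6.1}$$
If $x$ is $Kq$-sparse, then $[x]\le(1+\sqrt K)\|x\|$. For fixed $K$, it follows that $X$ is an asymptotic isometry on such vectors.

Let $P_T$ project onto the span of the columns in $T$. Let $\mathcal E$ be the event that, for all $T$ and with $k=|T|$,
$$\|P_{S\cup T}\,\varepsilon\|\le\sqrt{q+k}+\sqrt{2k\log(e^2p/k)+2\sqrt\ell}. \tag{6.2}$$
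Gaussian concentration and $\binom pk\le(ep/k)^k$ give $\mathsf P(\mathcal E^c)\le\sum_{k\ge0}e^{-k-\sqrt\ell}\to0$. Since $k\log(p/k)\le k\ell+q$, on $\mathcal E$ we have, for fixed $K$,
$$\|\zeta_S\|^2=o(s),\qquad\|\zeta_T\|^2\le2|T|\ell+o(s)\ \text{ for }|T|\le Kq,\qquad\|\zeta\|_{(q)}\le2\sqrt s. \tag{6.3}$$

### 6.1 Proof of Lemma 2.2

Fix $\gamma\in(0,1)$ and let $a^2=2(1-\gamma)\ell$. Take $q$ disjoint blocks of $\lfloor p/q\rfloor$ indices. Let $\beta_0$ equal $a$ at one uniformly chosen index in each block, independently across blocks, and zero elsewhere.

Consider one block, with chosen index $I$, and reveal all the other blocks. The data reduce to $\widetilde Y=aX_I+\varepsilon$, and the posterior probabilities of the indices are $\omega_j\propto\exp(aX_j'\widetilde Y)$. We have $X_I'\widetilde Y=a+O_{\mathsf P}(1)$ and $X_j'\widetilde Y\ge\zeta_j-\delta a$.

The $\zeta_j$ have correlations at most $\delta$. Slepian's comparison with an equicorrelated vector shows that their maximum over the block is at least $(1-o_{\mathsf P}(1))\sqrt{2\ell}$. Thus $\mathsf E\sum_j\omega_j^2=\mathsf E\,\omega_I\to0$, uniformly over blocks. By Jensen's inequality, $\mathsf E\|\mathsf E(\beta_0\mid Y)\|^2=o(qa^2)$.

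Let $d=\widehat\beta/\|\widehat\beta\|$, with $d=0$ if $\widehat\beta=0$. Because $\beta_0\ge0$,
$$\mathsf E|d'\beta_0|\le\mathsf E\|\mathsf E(\beta_0\mid Y)\|=o(a\sqrt q).$$
The claim now follows from $\|\widehat\beta-\beta_0\|^2\ge qa^2-(d'\beta_0)^2$. □

### 6.2 Proof of Lemma 3.3

Fix $\gamma>0$ so small that $\ell\le(1-\gamma)L$. Let $\beta_0$ have $q$ nonzero entries of modulus $a$, where $a^2=2(1-\gamma)L$. We work on $\mathcal E$. We may assume that $\|\widehat\beta-\beta_0\|^2\le qa^2$, so that $\|\widehat\beta\|^2\le8qL$.

Fix a small $\tau>0$. Write $\widehat\beta=v+u$, where $v$ keeps the entries of modulus above $\tau\sqrt L$. The support $T$ of $v$ has size $k\le8q/\tau^2$. By (3.4),
$$J(\widehat\beta)\le\big\{Y'Xv-\tfrac12\|Xv\|^2\big\}+(Y-Xv)'Xu. \tag{6.4}$$
By (6.1) and (6.3), the first term on the right equals
$$(\beta_0+\zeta)'v-\tfrac12\|v\|^2+o(qL)\le\tfrac12\|(\beta_0+\zeta)_T\|^2+o(qL)\le\tfrac{a^2}2|T\cap S|+\ell\,|T\setminus S|+o(qL).$$
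This is at most $(1-\gamma)kL+o(qL)$.

For the second term, let $N=N(\widehat\beta)$. We have $\|u\|_1\le\tau\sqrt L\,N$ and $\|u\|^2\le\tau^2LN$, so $[u]\le2\tau\sqrt{L/q}\,(q+N)$. Also $\|X(\beta_0-v)\|\le5\sqrt{qL}$ and $\|Xu\|\le2[u]$. Therefore, using (ii),
$$(Y-Xv)'Xu\le\big(2\sqrt s+10\sqrt{qL}\big)[u]\le24\tau L(q+N)\le C_1\tau\big(J(\widehat\beta)+qL\big),$$
where $C_1=24(1+C_0)$ does not depend on $\tau$.

Take $C_1\tau\le\gamma/2$. Substituting both bounds in (6.4) and applying (i) gives $(\gamma-C_1\tau)k\le(C_1\tau+o(1))q$. Hence $k\le3C_1\tau q/\gamma$. At least $q-k$ signals have estimates of modulus at most $\tau\sqrt L$, so
$$\|\widehat\beta-\beta_0\|^2\ge q\,(1-3C_1\tau/\gamma)\,(a-\tau\sqrt L)^2.$$
Choosing first $\gamma$ and then $\tau$ small completes the proof. □

### 6.3 Proofs of Section 4

Constants $C$ may now depend on $\eta$. Since $m\le q$ and $r\le2$, we have $\lambda\ge\sqrt{p/q}$ and $p\lambda^{-2}\le p\lambda^{-r}\le q$. We use three facts about $U$:
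$$\mathsf Ee^{pU/2}\le2,\qquad\mathsf P(q\le pU\le2q)\ge e^{-3q}, \tag{6.5}$$
$$\mathsf E\max(U,x/p)^{(1+\eta)y}\le2\cdot16^y(x/p)^{(1+\eta)y}\qquad(0\le y\le x,\ x>0). \tag{6.6}$$
The first follows from $\mathsf P(pU>t)\le e^{-t}$, and the second from the beta density. The third follows from the first and $\max(pU,x)\le4xe^{pU/(4x)}$.

#### 6.3.1 Proof of Lemma 4.1

With $\theta=U^{1+\eta}$, put
$$G_1(\beta)=\mathsf E\prod_j\Big\{\frac\theta\lambda+(1-\theta)e^{-(\lambda-1)|\beta_j|}\Big\},\qquad G_2(\beta)=\mathsf E\prod_j\frac{1+\kappa e^{-(\kappa-1)|\beta_j|}}{1+\kappa}.$$
Then $e^{-Q}=G/G(0)$, where $G=G_1$ for $\pi_A$ and $G=G_1+G_2$ for $\pi_B$. Since $\mathsf E(1-U)^p=1/2$, we have $1/2\le G(0)\le2$.

Each factor $f(t)$ above is log-convex and non-increasing in $t=|\beta_j|$, with $f(0)\le1$. Hence $f(t)\le f(1)^{\min(t,1)}$. In $G_1$ we have $f(1)\le2\max(U,q/p)^{1+\eta}/\lambda$, because $\lambda e^{1-\lambda}\le\lambda^{-4}\le(q/p)^2$. In $G_2$ we have $f(1)\le2/\kappa\le\min(1/\lambda,U^{1+\eta})$. Now (6.6), with $y=N$ and $x=N\vee q$, yields
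$$G_1(\beta)\le2\cdot32^Ne^{-N\Lambda_A(N\vee q)},\qquad G_2(\beta)\le2\cdot16^Ne^{-N\Lambda_B(N\vee q)}.$$
As $\Lambda_B\le\Lambda_A$, this proves (4.3).

For $k=\|\beta\|_0\le q$, restrict the expectations to $q\le pU\le2q$. This gives $G_1(\beta)\ge e^{-k\Lambda_A(q)-6q}$ and $G_2(\beta)\ge7^{-k}e^{-k\Lambda_B(q)-3q}$, which proves (4.4). □

#### 6.3.2 Proof of Theorem 4.1

We work on $\mathcal E$. Let $L=\Lambda(q)$, so that $(1+\eta)\ell\le L\le5\log\lambda$. The mode minimizes $F+Q$, where
$$F(\beta)=\tfrac12\|X\Theta\|^2-\zeta'\Theta+\|\beta\|_1-\|\beta_0\|_1.$$
Compare $\widehat\beta$ with the vector obtained from $\beta_0$ by deleting the entries with $\beta_{0j}^2\le2L$. By (4.4) and (6.3),
$$F(\widehat\beta)+Q(\widehat\beta)\le V+o(qL),\qquad V=\sum_{j\in S}\min(\beta_{0j}^2/2,L)\le qL. \tag{6.7}$$

*Step 1: the size of the mode.* For every $\beta$, we have $\|\beta_0\|_1-\|\beta\|_1\le2\sqrt q\|X\Theta\|$. Indeed, the left side is at most $\|\Theta_S\|_1-\|\Theta_{S^c}\|_1\le\sqrt q\|\Theta\|$. If it is positive, then $[\Theta]\le3\|\Theta\|$, and (6.1) gives $\|\Theta\|\le2\|X\Theta\|$.

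Suppose that $\beta$ has support $T$ of size $k$. Completing the square in $\|X\Theta\|$ and using (6.2),
$$F(\beta)\ge-\tfrac12\big(\|P_{S\cup T}\varepsilon\|+2\sqrt q\big)^2\ge-(1+\tfrac\eta2)k\log(p/k)-Ck-o(s). \tag{6.8}$$

We replace $k$ by $N=N(\beta)$ through Maurey's random rounding argument (Pisier, 1981). Independently round each entry of modulus below one to $0$ or to its sign, preserving its mean. The resulting vector $\widetilde\beta$ satisfies $\mathsf E\|\widetilde\beta\|_0=N$ and $\mathsf EF(\widetilde\beta)\le F(\beta)+N/2$. Since $k\log(p/k)$ is concave, (6.8) holds with $N$ in place of $k$.

Next, $N\log(p/N)\le N\log\{p/(N\vee q)\}+q$, and
$$\Lambda(x)-(1+\tfrac\eta2)\log(p/x)\ge\tfrac\eta4\Lambda(x)\ge\tfrac\eta4\log\lambda\ge\eta L/20\qquad(0<x\le p).$$
Together with (4.3), this gives $F+Q\ge N(\eta L/20-C)-o(qL)$. By (6.7), we conclude that $N(\widehat\beta)\le Kq$ with $K=21/\eta$.

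*Step 2: the constant.* Now let $\Theta=\widehat\beta-\beta_0$ and $T=\{j\notin S:|\widehat\beta_j|\ge1\}$. Let $u$ be the part of $\widehat\beta$ outside $S\cup T$. Step 1 gives $|T|\le Kq$, $[u]\le C\sqrt q$ and $[\Theta]\le C(\|\Theta\|+\sqrt q)$. From (6.1), (6.3) and (4.3) we obtain
$$\begin{aligned}
\|X\Theta\|^2&\ge\|\Theta\|^2-o(1)(\|\Theta\|^2+qL),\\
|\zeta_S'\Theta_S|+|\zeta'u|+\|\Theta_S\|_1&\le o(1)(\|\Theta\|^2+qL),\\
\zeta_T'\Theta_T\le\frac{1+\eta}2\|\zeta_T\|^2+\frac{\|\Theta_T\|^2}{2(1+\eta)}&\le L|T|+\big(\tfrac12-\tfrac\eta4\big)\|\Theta_T\|^2+o(qL),\\
Q(\widehat\beta)&\ge L|T|+L\sum_{j\in S}\min(|\widehat\beta_j|,1)-o(qL).
\end{aligned}$$
Substituting in (6.7),
$$\sum_{j\in S}\Big\{\tfrac12\Theta_j^2+L\min(|\widehat\beta_j|,1)\Big\}+\tfrac\eta4\|\Theta_{S^c}\|^2\le V+o(1)(\|\Theta\|^2+qL). \tag{6.9}$$
Thus $\|\Theta\|^2=O(qL)$, the remainder is $o(qL)$, and $\|\Theta_S\|^2\le(2+o(1))qL$.

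The $j$th summand in (6.9) is at least $L$ if $|\widehat\beta_j|\ge1$, and at least $(|\beta_{0j}|-1)_+^2/2$ otherwise. The sum is therefore at least $V-q\sqrt{2L}$. Hence $\|\Theta_{S^c}\|^2=o(qL)$, and $\|\Theta\|^2\le(2+o(1))qL$. □

#### 6.3.3 Proof of Theorem 4.2

We use the testing approach of Ghosal et al. (2000). As in Castillo et al. (2015), the Laplace slab allows $\|\beta_0\|_1$ to cancel. Write $\beta_{S^c}=v+u$, where $v$ keeps the entries of modulus above one. Put $h=\Theta_S+v$, so that $\Theta=h+u$. Prior expectations and probabilities are denoted by $\mathsf E_\pi$ and $\mathsf P_\pi$.

*Step 1: the denominator.* Under a distribution $\nu$, let $\Theta_S$ be uniform on $[-1,1]^q$, and let the other coordinates be independent Laplace variables with rate $\lambda$. Both priors satisfy $\pi\ge\pi_A/2$. By (6.5), $\pi\ge e^{-\|\beta_0\|_1-(1+\eta)s-Cq}\nu$. Under $\nu$, the vector $\Theta$ is centered and $\mathsf E_\nu\|X\Theta\|^2\le3q$. Jensen's inequality then gives, for all $Y$,
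$$\int e^{\zeta'\Theta-\|X\Theta\|^2/2}\pi(\beta)\,\mathrm d\beta\ge e^{-\|\beta_0\|_1-3s}.$$
The event $\mathcal T=\{\|X'(Y-X\beta_0)\|_{(q)}\le2\sqrt s\}$ has $\mathsf P_{\beta_0}(\mathcal T)\to1$ by (6.3). For every measurable $A$,
$$\mathsf E_{\beta_0}\Pi(A\mid Y)\mathbb I_{\mathcal T}\le e^{\|\beta_0\|_1+3s}\int_A\mathsf P_\beta(\mathcal T)\pi(\beta)\,\mathrm d\beta. \tag{6.10}$$

For $\lambda_0\ge2$ and any real $b$,
$$\int g_{\theta,\lambda_0}(x)e^{|b|-2|x-b|}\,\mathrm dx\le\int g_{\theta,\lambda_0}(x)e^{|x|-|x-b|}\,\mathrm dx\le2.$$
Conditioning on the hyperparameters, we find for any function $\varphi\ge0$ of $\beta_{S^c}$ that
$$e^{\|\beta_0\|_1}\,\mathsf E_\pi\big(e^{-2\|\Theta_S\|_1}\varphi\big)\le2^q\,\mathsf E_\pi\varphi. \tag{6.11}$$

*Step 2: the test.* Let $|T|\le Kq$ for a fixed integer $K$. On $\mathcal T$, we have $\|X_T'(Y-X\beta_0)\|\le2\sqrt{Ks}$. Under $\mathsf P_\beta$, this vector is Gaussian with mean $X_T'X\Theta$ and covariance at most $2I$. Project it on the direction of its mean and use $x_+^2/4\ge tx-t^2$. For all $t\ge0$, this gives
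$$\mathsf P_\beta(\mathcal T)\le\exp\big\{-t\|X_T'X\Theta\|+2t\sqrt{Ks}+t^2\big\}. \tag{6.12}$$

Let $T$ consist of $S$ and the indices of the $q$ largest $|v_j|$ outside $S$. Then $[h]\le2\|h_T\|+2\|v\|_1/\sqrt q$, and (6.1) gives
$$\|X_T'X\Theta\|\ge\tfrac12\|\Theta_S\|-5\delta\|v\|_1/\sqrt q-2\|Xu\|.$$
Taking $t=4\sqrt q$ in (6.12), we obtain for every $\beta$
$$\mathsf P_\beta(\mathcal T)\le e^{-2\|\Theta_S\|_1+R+s},\qquad R=20\delta\|v\|_1+8\sqrt q\,\|Xu\|. \tag{6.13}$$

*Step 3: an exponential moment.* Under the prior, the signs of the $u_j$ are independent and symmetric, given the moduli of all coordinates. Let $D=\operatorname{diag}(|u_j|)$. For a unit vector $y$, we have $\|Dy\|\le1$ and $\|Dy\|_1\le\|u\|$. Hence (6.1) gives $\|XD\|_{\rm op}^2\le2+2\delta\|u\|^2/q$. The Frobenius norm of $XD$ is $\|u\|$.

By Jensen's inequality, replacing the signs with $\sqrt{\pi/2}$ times standard normals increases the mean of any convex function. Gaussian concentration then gives, for $t\ge0$,
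$$\mathsf E_\pi\big(e^{t\|Xu\|}\mid\text{moduli}\big)\le\exp\big\{2t\|u\|+t^2(2+2\delta\|u\|^2/q)\big\}. \tag{6.14}$$
With $t=16\sqrt q$, this yields
$$\mathsf E_\pi e^{2R}\le e^{Cq}\,\mathsf E_\pi\exp\Big\{\tfrac14\sum_{j\notin S}\min(|\beta_j|,\beta_j^2)\Big\}.$$
Given $(\theta,\lambda_0)$ with $\lambda_0\ge\lambda$, each coordinate contributes a factor of at most $1+\theta/3+C\lambda^{-2}$. Therefore
$$\mathsf E_\pi e^{2R}\le e^{Cq}\big(\mathsf Ee^{pU/3}+3^{-p}e^{p/6}\big)\le e^{2s}. \tag{6.15}$$

*Step 4: the sieve.* Let $W=\sum_{j\notin S}\min(|\beta_j|^r,1)=\|v\|_0+\|u\|_r^r$. For an even integer $K$, define
$$\mathcal F=\{W\le Kq,\ \|Xu\|\le K\sqrt s\}.$$
Under $\pi_A$ and with $k=Kq/2$, the probability of at least $k$ slab draws is, by (6.6), at most
$$\binom pk\mathsf EU^{(1+\eta)k}\le2(16e)^k(k/p)^{\eta k}=e^{-(\eta-o(1))Ks/2}.$$
For a spike draw $x$, since $\ell\le\lambda/2$,
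$$\mathsf Ee^{\ell\min(|x|^r,1)}\le1+\ell\,\mathsf E|x|^re^{\ell|x|}\le1+16\ell\lambda^{-r}.$$
The spike draws therefore contribute more than $Kq/2$ to $W$ with probability at most $e^{-(K/2-16)s}$.

When $W\le Kq$, we have $\|u\|^2\le Kq$. Then (6.14) with $t=\sqrt s$ bounds the conditional probability of $\|Xu\|>K\sqrt s$ by $e^{-(K-3)s}$. The second component of $\pi_B$ has mass at most $3^{-p}$, and $s=o(p)$.

We can thus fix $K=K(\eta)$ so that $\mathsf P_\pi(\mathcal F^c)\le e^{-20s}$ under both priors. Combining (6.10), (6.11), (6.13) and (6.15) with the Cauchy–Schwarz inequality,
$$\mathsf E_{\beta_0}\Pi(\mathcal F^c\mid Y)\mathbb I_{\mathcal T}\le2^qe^{4s}\big(\mathsf E_\pi e^{2R}\big)^{1/2}\mathsf P_\pi(\mathcal F^c)^{1/2}\le2^qe^{-5s}\to0.$$

*Step 5: conclusion.* On $\mathcal F$, take $T=S\cup\operatorname{supp}(v)$, which has size at most $(K+1)q$. Then $\|X_T'X\Theta\|\ge\|h\|/2-2K\sqrt s$. Suppose that $\|h\|>M_0\sqrt s$. Applying (6.12) with $t=\sqrt s$, and using $\sqrt s\|h\|/4\ge2\|\Theta_S\|_1$, we get
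$$\mathsf P_\beta(\mathcal T)\le\exp\{-2\|\Theta_S\|_1-(M_0/4-C)s\}.$$
By (6.10) and (6.11), the expected posterior mass of $\mathcal F\cap\{\|h\|>M_0\sqrt s\}$ vanishes for a large enough $M_0=M_0(\eta)$. On the rest of $\mathcal F$,
$$\|\Theta\|_r^r=\|h\|_r^r+\|u\|_r^r\le\{(K+1)q\}^{1-r/2}(M_0^2s)^{r/2}+Kq\le Mq\,\ell^{r/2}.\qquad\square$$
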